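# Sharp limits of the filter reformulation for complementarity problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filter methods treat a complementarity problem by minimizing $\frac12\sum_i[x_iF_i(x)]^2$ over $x\ge0$, $F(x)\ge0$. Wang, Gu and Wang proved that a KKT point is a solution when the Jacobian is positive semidefinite or a $P$-matrix, and that the level sets are bounded for uniform $P$-functions. We determine how far these theorems extend to symmetric cones. On symmetric matrices, the orthogonally invariant quartic extensions of the objective form a family with one real parameter $t$, and this family is defined on every Euclidean Jordan algebra. First, the monotone theorem holds on all symmetric cones exactly when $-1\le t<7+4\sqrt2$. Second, the $P$-matrix theorem, with the $P$-property read as global unique solvability of the Jacobian and its adjoint, holds exactly when $t=-1$. Third, the theorem on level sets in the whole space holds exactly when $t\ge0$. So no member of the family keeps all three theorems, and affine mappings on $2\times2$ matrices show every failure. Finally, we prove that the monotone theorem holds for the $p$th power of the Schatten $p$-norm of $XF(X)$ for every $p>1$, but fails for $\operatorname{tr}X^pF(X)^p$ for all large integers $p$.

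**MSC:** 90C33; 90C22; 15A45

**Keywords:** Symmetric cone complementarity problems; Filter method; KKT point; Spurious local minimizer; Trace inequality

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra with cone of squares $K$, and let $F:V\to V$ be continuously differentiable. The symmetric cone complementarity problem (SCCP) is to

$$\text{find } x\in V \text{ such that } x\in K,\quad F(x)\in K,\quad \langle x,F(x)\rangle=0. \tag{1.1}$$

For $K=\mathbb R^n_+$ it is the nonlinear complementarity problem (NCP). Second-order cone and semidefinite complementarity problems are other special cases.

Many merit functions for NCPs have been carried over to these cones [4, 15, 19, 23]. For the Fischer–Burmeister function, stationary points of monotone problems are solutions on every symmetric cone [19]. The $P$-properties have also been extended to this setting [9, 10, 22].

Filter algorithms [8] for the NCP [17, 21] use a different reformulation. They minimize $\Phi(x)=\frac12\sum_i[x_iF_i(x)]^2$ and keep $x\ge0$, $F(x)\ge0$ as constraints. Wang, Gu and Wang [24] gave conditions under which its KKT points are solutions and its level sets are bounded, and they asked about the influence of other value functions. Related results on the orthant can be found in [2, 5].

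On a general symmetric cone, $\Phi$ has more than one extension. For $t\in\mathbb R$ put

$$\psi_t(x,y)=\tfrac12\|x\circ y\|^2+\tfrac t2\left(\langle x^2,y^2\rangle-\|x\circ y\|^2\right),$$

and consider

$$\min\ \Phi_t(x)=\psi_t(x,F(x))\quad\text{subject to}\quad F(x)\in K,\ x\in K. \tag{1.2}$$

On $\mathbb R^n$ every $\Phi_t$ equals $\Phi$. On symmetric matrices,

$$\psi_t(X,Y)=\tfrac18\|XY+YX\|^2+\tfrac t8\|XY-YX\|^2, \tag{1.3}$$

and there is no other orthogonally invariant polynomial extension of degree at most four (Lemma 2). Theorems 1, 2 and 4 of [24] are the case $V=\mathbb R^n$ of the following statements, whose terms are defined in Sect. 2.

- **(M)** A KKT point $x$ of (1.2) solves (1.1) if $F'(x)$ is monotone.
- **(P)** A KKT point $x$ of (1.2) solves (1.1) if $F'(x)$ and $F'(x)^*$ are globally uniquely solvable.
- **(B)** The level sets of $\Phi_t$ in $V$ are bounded if $F$ is strongly monotone or a uniform Jordan $P$-function.

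For which $t$ do these statements hold for all $V$ and $F$? We prove that

$$\text{(M)}\iff -1\le t<7+4\sqrt2,\qquad \text{(P)}\iff t=-1,\qquad \text{(B)}\iff t\ge0. \tag{1.4}$$

In particular, no value of $t$ gives all three.

Section 2 collects the background. We prove the sufficient conditions for (M) and (P) in Sect. 3 and their necessity in Sect. 4. Section 5 treats level sets, Sect. 6 treats exponents other than two, and Sect. 7 gives two explicit examples.

*Notation:* The inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and $L^*$ is the adjoint of $L$. $\mathbb S^n$ is the algebra of real symmetric $n\times n$ matrices with $X\circ Y=\frac12(XY+YX)$. We write $\operatorname{sym}B=\frac12(B+B^T)$ and

$$t_*=7+4\sqrt2,\qquad \alpha=\tfrac{1+t}2,\qquad \beta=\tfrac{1-t}2.$$

## 2 Preliminaries

We use the following facts from [7, 10]. The cone $K$ is self-dual, and $\langle x\circ y,z\rangle=\langle x,y\circ z\rangle$. If $x,y\in K$ and $\langle x,y\rangle=0$, then $x\circ y=0$. The operator $P_xy=2x\circ(x\circ y)-x^2\circ y$ is self-adjoint and maps $K$ into $K$. On $\mathbb S^n$ it is $P_XY=XYX$. In these terms,

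$$2\psi_t=\alpha\langle x^2,y^2\rangle+\beta\langle y,P_xy\rangle,$$

$$\nabla_x\psi_t=\alpha\,x\circ y^2+\beta P_yx,\qquad \nabla_y\psi_t=\alpha\,x^2\circ y+\beta P_xy. \tag{2.1}$$

**Definition 1** ([10, 22]) A linear mapping $L:V\to V$ is

1. *monotone* if $\langle z,Lz\rangle\ge0$ for all $z$;
2. *globally uniquely solvable* (GUS) if (1.1) with $F(x)=Lx+q$ has exactly one solution for each $q\in V$.

A mapping $F$ is *strongly monotone*, respectively a *uniform Jordan $P$-function*, if there is $\omega>0$ such that the trace, respectively the largest eigenvalue, of $(x-y)\circ(F(x)-F(y))$ is at least $\omega\|x-y\|^2$ for all $x,y$.

Strongly monotone mappings are uniform Jordan $P$-functions, and linear ones are GUS. On $\mathbb R^n$, a matrix is GUS if and only if it is a $P$-matrix [5], and then so is its transpose.

The next lemma is a standard reduction to matrices.

**Lemma 1** *For $x,y\in V$ there are finitely many pairs $X_j,Y_j\in\mathbb S^{n_j}$ and numbers $w_j>0$ such that*

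$$\operatorname{tr}f(x,y)=\sum_jw_j\operatorname{tr}f(X_j,Y_j)$$

*for every Jordan polynomial $f$. If $x,y\in K$, then $X_j,Y_j\succeq0$.*

*Proof* The unital subalgebra generated by $x,y$ is Euclidean, and it is special by the Shirshov–Cohn theorem [13]. By the classification in [7], it is a direct sum of simple algebras, each of which embeds in some $\mathbb S^{n_j}$. Let $X_j,Y_j$ be the images of the components of $x,y$.

Two associative inner products on a simple Euclidean Jordan algebra are proportional [7, Proposition III.4.1]. Hence, on each summand, the trace of $V$ is a positive multiple of the matrix trace. If $x,y\in K$, their square roots lie in the subalgebra, so $X_j,Y_j$ are squares. □

**Lemma 2** *Let $n\ge2$, and let $\psi$ be a polynomial of degree at most four on $\mathbb S^n\times\mathbb S^n$. Suppose that $\psi(RXR^T,RYR^T)=\psi(X,Y)$ for all orthogonal $R$, and that $\psi=\frac12\sum_i(X_{ii}Y_{ii})^2$ on diagonal pairs. Then $\psi=\psi_t$ for some $t$.*

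*Proof* Each bihomogeneous component $\delta$ of $\psi-\psi_0$ is invariant and vanishes on commuting pairs. Let $X$ be diagonal. If $\delta$ has degree at most one in $Y$, invariance under diagonal sign matrices shows that $\delta(X,Y)$ depends only on $X$ and the diagonal of $Y$. Thus $\delta=0$. The same argument applies with $X$ and $Y$ exchanged, so only bidegree $(2,2)$ remains.

For this component, sign invariance gives $\delta(X,Y)=\sum_{i<j}c_{ij}(X)Y_{ij}^2$ with quadratic forms $c_{ij}$. The form $c_{ij}$ vanishes when $X_{ii}=X_{jj}$, because $X$ then commutes with $e_ie_j^T+e_je_i^T$. It is also unchanged when $X_{ii}$ and $X_{jj}$ are exchanged. Therefore $c_{ij}=c(X_{ii}-X_{jj})^2$, and permutation invariance makes $c$ independent of $i,j$. So $\delta=\frac c2\|XY-YX\|^2$. □

**Lemma 3** *The function $\psi_t(x,y)$ is nondecreasing in $t$. If $t\ge-1$ and $x,y\in K$, then $\psi_t(x,y)\ge0$, with equality if and only if $\langle x,y\rangle=0$.*

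*Proof* By Lemma 1 it suffices to consider matrices. Monotonicity follows from (1.3). For $X,Y\succeq0$ the eigenvalues of $XY$ are nonnegative, so $\psi_{-1}=\frac12\operatorname{tr}[(XY)^2]$ is positive when $\operatorname{tr}XY>0$. If $\operatorname{tr}XY=0$, then $XY=0$ and $\psi_t=0$. □

## 3 Sufficient conditions

Write $y=F(x)$. A feasible point $x$ is a KKT point of (1.2) if there are $\mu,\nu\in K$ with $\langle\mu,y\rangle=\langle\nu,x\rangle=0$ and

$$F'(x)^*u+v=0,\qquad u:=\nabla_y\psi_t(x,y)-\mu,\quad v:=\nabla_x\psi_t(x,y)-\nu. \tag{3.1}$$

As in [5, 24], we shall pair (3.1) with $u$. We first remove the mixed terms.

**Lemma 4** *If $x,y,\mu,\nu\in K$ and $\langle\mu,y\rangle=\langle\nu,x\rangle=0$, then $\langle\nabla_y\psi_t,\nu\rangle=\langle\nabla_x\psi_t,\mu\rangle=0$. Consequently,*

$$\langle u,v\rangle=\langle\nabla_x\psi_t,\nabla_y\psi_t\rangle+\langle\mu,\nu\rangle. \tag{3.2}$$

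*Proof* We have $x\circ\nu=0$, hence $\langle x^2,\nu\rangle=0$. This gives $x^2\circ\nu=0$ and $P_x\nu=0$. By (2.1), $\langle\nabla_y\psi_t,\nu\rangle=\langle y,\alpha x^2\circ\nu+\beta P_x\nu\rangle=0$. The other identity is symmetric. □

The same computation shows that both partial gradients vanish at a solution of (1.1). So every solution is a KKT point.

On the orthant, the first term on the right of (3.2) is $\sum_i(x_iy_i)^3$. For matrices it involves three different traces,

$$A=\operatorname{tr}(X^3Y^3),\qquad W=\operatorname{tr}(X^2YXY^2),\qquad C=\operatorname{tr}[(XY)^3].$$

Expanding (2.1) and using cyclicity and transposition, we find

$$2\langle\nabla_x\psi_t,\nabla_y\psi_t\rangle=\alpha^2A+(\alpha^2+4\alpha\beta)W+2\beta^2C. \tag{3.3}$$

The trace $W$ can be negative even for positive definite $X,Y$ [14], so we need bounds for it on both sides.

**Lemma 5** *Let $X,Y\succeq0$. Then $W^2\le AC$, and for every $\sigma\ge-1$,*

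$$12A+12\sigma W+(\sigma^2-4\sigma-4)C\ge0. \tag{3.4}$$

*Proof* The first claim is the Cauchy–Schwarz inequality for $X^{3/2}Y^{3/2}$ and $X^{1/2}YXY^{1/2}$.

For (3.4), by invariance and continuity we may take $X=\operatorname{diag}(x_i)$ with $x_i>0$. Then $A$, $W$ and $C$ are the sums over $i,j,k$ of $Y_{ij}Y_{jk}Y_{ki}$ times $x_i^3$, $x_i^2x_j$ and $x_ix_jx_k$, respectively. The product $Y_{ij}Y_{jk}Y_{ki}$ is symmetric in $i,j,k$. So the left side of (3.4) equals $\sum_{i,j,k}Y_{ij}Y_{jk}Y_{ki}\,\kappa(x_i,x_j,x_k)$, where

$$\kappa(a,b,c)=4\sum a^3+2\sigma\sum a^2b+(\sigma^2-4\sigma-4)abc.$$

Here each sum runs over the distinct monomials of the given type in $a,b,c$. Put

$$g(a,b)=2a^2+(\sigma+2)ab-2b^2,\qquad h(a;b,c)=g(a,b)g(a,c)+4(\sigma+1)b^2c^2.$$

Then

$$(a+b+c)\,\kappa(a,b,c)=h(a;b,c)+h(b;c,a)+h(c;a,b),$$

since both sides expand to

$$4\sum a^4+(2\sigma+4)\sum a^3b+4\sigma\sum a^2b^2+(\sigma^2-4)\sum a^2bc.$$

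Hence the left side of (3.4) is

$$3\sum_i\sum_{j,k}Y_{ij}\left[Y_{jk}\cdot h(x_i;x_j,x_k)\cdot\frac1{x_i+x_j+x_k}\right]Y_{ik}.$$

Fix $i$. Each of the three factors in brackets is a positive semidefinite matrix indexed by $(j,k)$. For the second factor this uses $\sigma\ge-1$. The third equals $\int_0^\infty e^{-sx_i}e^{-sx_j}e^{-sx_k}\,ds$. By the Schur product theorem, the inner sum is nonnegative. □

*Remark 1* The bound $W^2\le AC$ is a sum-of-squares estimate of the kind used in [11]. It is also known that $|W|\le A$ [1] and $3A+6W+C\ge0$ [11, 20]. For $3\times3$ matrices, Hägele [12] proved $A+2W\ge3C$, also by reduction to an inequality in three eigenvalues. His bound is sharper than (3.4) at $\sigma=2$. These inequalities do not imply (3.4): the triple $(A,W,C)=(100,-30,9)$ satisfies all of them and violates (3.4) at $\sigma=5$.

**Theorem 1** *Suppose that $-1\le t<t_*$ and that $F'(x)$ is monotone. Then $x$ solves (1.1) if and only if it is a KKT point of (1.2).*

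*Proof* We claim that, for $X,Y\succeq0$, the right side of (3.3) is at least $c_tC$ for some $c_t>0$. For $t=-1$ it equals $2C$. For $t>-1$ put

$$\gamma=\frac\beta\alpha=\frac{1-t}{1+t},\qquad \sigma=1+4\gamma,\qquad \gamma_*=-\frac{2+\sqrt2}4. \tag{3.5}$$

Then $t<t_*$ means $\gamma>\gamma_*$, and the right side of (3.3) is $\alpha^2(A+\sigma W+2\gamma^2C)$. There are two cases.

(1) If $\gamma\ge-\frac12$, then $\sigma\ge-1$, and (3.4) gives

$$A+\sigma W+2\gamma^2C\ge\left(\frac{(\sigma-1)^2}8-\frac{\sigma^2-4\sigma-4}{12}\right)C=\frac{(\sigma+1)^2+10}{24}\,C.$$

(2) If $\gamma_*<\gamma<-\frac12$, then $W^2\le AC$ gives

$$A+\sigma W+2\gamma^2C\ge\left(2\gamma^2-\frac{\sigma^2}4\right)C=-\frac{8\gamma^2+8\gamma+1}4\,C.$$

The coefficient is positive, because the roots of $8\gamma^2+8\gamma+1$ are $-(2\pm\sqrt2)/4$. This proves the claim.

Now let $x$ be a KKT point with $\langle x,y\rangle>0$. In Lemma 1, some pair has $\operatorname{tr}X_jY_j>0$ and hence $C>0$. The claim gives $\langle\nabla_x\psi_t,\nabla_y\psi_t\rangle>0$, so $\langle u,v\rangle>0$ by (3.2). But (3.1) gives $\langle u,v\rangle=-\langle u,F'(x)u\rangle\le0$, a contradiction. □

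**Theorem 2** *Suppose that $t=-1$ and that $F'(x)^*$ is GUS. Then $x$ solves (1.1) if and only if it is a KKT point of (1.2).*

*Proof* Let $x$ be a KKT point and $L=F'(x)$. Here $u=P_xy-\mu$ and $v=P_yx-\nu$, so (3.1) reads

$$\nu-L^*(P_xy)=P_yx-L^*\mu=:q.$$

The elements $P_xy$, $\nu$, $\mu$ and $P_yx$ lie in $K$, and $\langle P_xy,\nu\rangle=\langle\mu,P_yx\rangle=0$ by Lemma 4. Thus both $P_xy$ and $\mu$ solve (1.1) for the mapping $z\mapsto L^*z+q$. By uniqueness, $P_xy=\mu$. Then $2\psi_{-1}(x,y)=\langle y,\mu\rangle=0$, and Lemma 3 gives $\langle x,y\rangle=0$. □

## 4 Necessity of the conditions

We now show that the ranges of $t$ in Theorems 1 and 2 cannot be enlarged. A KKT point or local minimizer is called *spurious* if it does not solve (1.1).

**Lemma 6** *Let $\psi$ be any differentiable function used in place of $\psi_t$. Let $x,y\in K$ with $\langle x,y\rangle>0$, and put $u=\nabla_y\psi(x,y)$, $v=\nabla_x\psi(x,y)$. If $u\ne0$ and $\langle u,v\rangle\le0$, then $x$ is a spurious KKT point for some monotone affine $F$. If $\langle u,v\rangle<0$, then $F$ can be taken strongly monotone.*

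*Proof* Put $\omega=-\langle u,v\rangle/\|u\|^2$ and $w=-v-\omega u$, so that $w\perp u$. Define $L$ by

$$L^*z=\omega z+\frac{\langle u,z\rangle w-\langle w,z\rangle u}{\|u\|^2}.$$

Then $\langle z,Lz\rangle=\omega\|z\|^2$ and $L^*u=-v$. Take $F(z)=y+L(z-x)$ and $\mu=\nu=0$. □

To obtain local minimizers, we work in $\mathbb S^2$ near a feasible point $X$ at which $X$ and $F(X)$ have rank one. There the constraints are equivalent to

$$\det Z\ge0,\qquad \det F(Z)\ge0. \tag{4.1}$$

Multipliers $k_1,k_2\ge0$ for (4.1) correspond to $\nu=k_1\operatorname{adj}X$ and $\mu=k_2\operatorname{adj}F(X)$. Suppose that both multipliers of a KKT point are positive, and that the Hessian of the Lagrangian is positive definite on the subspace orthogonal to both constraint gradients. Then the point is a strict local minimizer [18, Theorem 12.6].

**Theorem 3** *If $t\notin[-1,t_*)$, then (1.2) has a spurious KKT point for some monotone affine $F$ on $\mathbb S^2$. If also $t\ne t_*$, then $F$ can be taken strongly monotone. If $t>t_*$, the point can in addition be made a strict local minimizer.*

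*Proof* Define $\gamma$ and $\sigma$ by (3.5). The hypothesis gives $\gamma\le\gamma_*$, with equality only for $t=t_*$. Put $\theta=-\sigma/(4\gamma^2)$. Then $0<\theta<1$, since $\sigma<0$ and $(2\gamma+1)^2>0$.

Choose unit vectors $a,b\in\mathbb R^2$ with $(a^Tb)^2=\theta$, and let $X=aa^T$, $Y=bb^T$. Then $(A,W,C)=(\theta,\theta^2,\theta^3)$, and (3.3) gives

$$Q:=\langle\nabla_x\psi_t,\nabla_y\psi_t\rangle=-\frac{\alpha^2\theta\,(8\gamma^2+8\gamma+1)}{16\gamma^2}\le0,$$

with equality only for $t=t_*$. Also $\langle\nabla_y\psi_t,X\rangle=\theta\ne0$. Lemma 6 proves the first two assertions.

Now let $t>t_*$. Then $-1<\gamma<\gamma_*$, so $2\gamma^2+4\gamma+1<0$, which means $\theta>\frac12$. Let $J$ be the rotation by $\pi/2$, and put

$$D=JX-XJ,\qquad E=JY-YJ,\qquad X'=I-X,\qquad Y'=I-Y.$$

Direct computation gives

$$\det D=\det E=-1,\qquad \langle D,E\rangle=2(2\theta-1)>0,\qquad \langle X',Y'\rangle=\theta,$$

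and $\langle D,X\rangle=\langle D,X'\rangle=\langle E,Y'\rangle=0$.

Take $\nu=kX'$ and $\mu=k^{-2}Y'$ with $k$ large, and define $u,v$ as in (3.1). By (3.2), $\langle u,v\rangle=Q+\theta/k<0$. Since $\psi_t$ is invariant under simultaneous rotation,

$$\langle v,D\rangle+\langle u,E\rangle=0. \tag{4.2}$$

By Lemma 4, $\langle u,X'\rangle=-\theta/k^2\ne0$. Pairing with $X'$ therefore shows that $D,u$ are independent and that $X\notin\operatorname{span}\{D,u\}$. The matrix $Y'$ is not in this span either. Indeed, if $Y'=c_1D+c_2u$, pairing with $X'$ gives $c_2=-k^2$. Then $\nabla_y\psi_t$ is a multiple of $D$, which contradicts $\langle\nabla_y\psi_t,X\rangle=\theta$. So a nonzero $N\perp D,u$ satisfies $\langle N,X\rangle\langle N,Y'\rangle\ne0$.

For $\tau>0$, define $L$ by giving the matrix of the bilinear form $(z,z')\mapsto\langle z,Lz'\rangle$ in the basis $(D,u,N)$:

$$\begin{pmatrix}\langle D,E\rangle&-\langle u,E\rangle&-\langle N,E\rangle\\ \langle u,E\rangle&-\langle u,v\rangle&-\langle v,N\rangle\\ \langle N,E\rangle&\langle v,N\rangle&\tau\end{pmatrix}.$$

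Its symmetric part is diagonal with positive entries, so $L$ is strongly monotone. The first column says $LD=E$. The second row and (4.2) say $L^*u=-v$. Changing $\tau$ adds a multiple of $z\mapsto\langle N,z\rangle N$ to $L$, so we can choose $\tau$ with $\langle Y',LX\rangle\ne0$.

For $F(Z)=Y+L(Z-X)$, the point $X$ is a KKT point with multipliers $k$ and $k^{-2}$ in (4.1). The constraint gradients are $X'$ and $L^*Y'$. The subspace orthogonal to $X'$ is $\operatorname{span}\{X,D\}$, so the subspace orthogonal to both is $\mathbb RD$. The second derivative of the Lagrangian along $D$ is

$$\frac{d^2}{ds^2}\psi_t(X+sD,Y+sE)\Big|_{s=0}+2k+2k^{-2}.$$

The first term does not depend on $k$, so the sum is positive for large $k$. Hence $X$ is a strict local minimizer. It is spurious because $\langle X,Y\rangle=\theta>0$. □

**Corollary 1** *On each fixed nonpolyhedral symmetric cone, (M) holds for all $F$ if and only if $-1\le t<t_*$.*

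*Proof* The algebra has a simple summand of rank at least two. By the Peirce decomposition [7], it contains a subalgebra isomorphic to $\mathbb S^2$. The gradients (2.1) are Jordan polynomials, and the two trace forms on this subalgebra are proportional. So Lemma 6 applies in $V$ to the pair $X,Y$ above. The converse is Theorem 1. □

For statement (P) we use the mappings $L_\varphi(Z)=R_\varphi ZR_\varphi^T$ on $\mathbb S^2$, where $R_\varphi$ is the rotation by $\varphi$. The next lemma is a special case of a known result on multiplicative transformations (see [9]). We include a short proof.

**Lemma 7** *If $|\varphi|<\pi/2$, then $L_\varphi$ and $L_\varphi^*=L_{-\varphi}$ are GUS.*

*Proof* If $Z$ has eigenvalues $z\pm\rho$, then $\langle Z,L_\varphi Z\rangle=2(z^2+\rho^2\cos2\varphi)$. This is positive for nonzero $Z\succeq0$. So $L_\varphi$ is strictly copositive, and a solution exists for every $q$ [6].

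Let $X_1,X_2$ be two solutions, and put $Y_i=L_\varphi X_i+q$ and $Z=X_1-X_2$. Then $ZL_\varphi(Z)=-(B_1+B_2)$, where $B_1=X_1Y_2$ and $B_2=X_2Y_1$ have nonnegative eigenvalues. Since $B_1B_2=0$,

$$\det(I-s(B_1+B_2))=\det(I-sB_1)\det(I-sB_2).$$

So the eigenvalues of $ZL_\varphi(Z)$ are real and nonpositive. Their product is $(\det Z)^2$, hence their sum is at most $-2|\det Z|$. Thus

$$z^2+\rho^2\cos2\varphi\le-|z^2-\rho^2|\le z^2-\rho^2.$$

This forces $\rho=0$ and then $z=0$. □

**Theorem 4** *If $t\ne-1$, there is an affine $F$ on $\mathbb S^2$ such that $F'$ and $F'^*$ are GUS and (1.2) has a spurious KKT point. If $t>-1$, this point can be made a strict local minimizer.*

*Proof* For $t<-1$, use the strongly monotone mapping of Theorem 3. Now let $t>-1$, so that $\alpha>0$. Put $S=\operatorname{diag}(1,-1)$ and $F_\varphi(Z)=L_\varphi(Z-S)$. The feasible set $\{Z:Z\succeq0,\ Z\succeq S\}$ does not depend on $\varphi$. Both constraints (4.1) are active on the curve

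$$X(s)=\frac12\begin{pmatrix}r+1&s\\ s&r-1\end{pmatrix},\qquad r=\sqrt{1+s^2}.$$

First take $\varphi=\pi/2$. Then $F_\varphi(X(s))=X(-s)$. The matrices $X(\pm s)$ have rank one and trace $r$, and $\langle X(s),X(-s)\rangle=1$. Hence

$$\Phi_t(X(s))=\tfrac12(\alpha r^2+\beta)=\tfrac12(1+\alpha s^2).$$

At $X(0)=e_1e_1^T$, both partial gradients of $\psi_t$ equal $e_1e_1^T$, so $\nabla\Phi_t=I$. The constraint gradients are $e_2e_2^T$ and $e_1e_1^T$. They are independent, and both multipliers equal $1$.

Now take $\varphi<\pi/2$ close to $\pi/2$. By the implicit function theorem, $s\mapsto\Phi_t(X(s))$ has a critical point $s_\varphi$ near $0$ with positive second derivative. At $X(s_\varphi)$ the constraint gradients span the normal plane of the curve. So $\nabla\Phi_t$ is a combination of them, with coefficients near $1$ by continuity.

The Hessian of the Lagrangian along the tangent of the curve equals the positive second derivative just found. Thus $X(s_\varphi)$ is a KKT point and a strict local minimizer. Its objective value is near $\frac12$, so it is spurious. Lemma 7 gives the GUS property. □

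*Remark 2* The $P$-matrix property has several inequivalent extensions to symmetric cones. Theorem 4 also applies to every extension implied by GUS, such as the $P$-property of [10]. We make no claim about KKT points under the Jordan $P$-property.

## 5 Boundedness of level sets

Filter iterates need not be feasible. As in [24], we therefore take level sets in the whole space.

**Theorem 5** *If $t\ge0$ and $F$ is strongly monotone or a uniform Jordan $P$-function, then every level set of $\Phi_t$ is bounded. If $t<0$, there is a strongly monotone linear $F$ on $\mathbb S^2$ for which every level set is unbounded.*

*Proof* Let $t\ge0$. Lemma 3 gives $\Phi_t(x)\ge\frac12\|x\circ F(x)\|^2$. The norm of an element is at least its largest eigenvalue, so

$$\|x\circ F(x)\|\ge\|x\circ(F(x)-F(0))\|-\|x\circ F(0)\|\ge\omega\|x\|^2-O(\|x\|).$$

Hence $\Phi_t(x)\to\infty$ as $\|x\|\to\infty$.

Let $t<0$, choose $k$ with $1+tk^2<0$, and put $F(Z)=Z+\frac k2(JZ-ZJ)$. Then $\langle Z,F(Z)\rangle=\|Z\|^2$. For $S=\operatorname{diag}(1,-1)$ we have $F(S)=\left(\begin{smallmatrix}1&k\\ k&-1\end{smallmatrix}\right)$, and (1.3) gives $\Phi_t(sS)=s^4(1+tk^2)\to-\infty$. □

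Theorems 1–5 prove (1.4). Together with Lemma 2, they give the following impossibility result.

**Corollary 2** *Already on $\mathbb S^2$, no orthogonally invariant polynomial extension of $\frac12\sum_i(x_iy_i)^2$ of degree at most four satisfies both (P) and (B).*

## 6 Other exponents

On the orthant, the proof of [24, Theorem 1] works for $\sum_i|x_iy_i|^p$ with any $p>1$. The function $2\psi_1=\|XY\|^2=\operatorname{tr}X^2Y^2$ suggests two matrix versions of this objective, and they behave differently. Let $s_1(B)\ge s_2(B)\ge\cdots$ denote the singular values of $B$.

**Theorem 6** *Let $p>1$ and $V=\mathbb S^n$, and replace $\psi_t$ in (1.2) by $\psi(X,Y)=\frac1p\sum_is_i(XY)^p$. Then every KKT point $X$ at which $F'(X)$ is monotone solves (1.1).*

*Proof* Let $Y=F(X)$, and let $XY=\sum_is_il_ir_i^T$ be a singular value decomposition. The function $B\mapsto\frac1p\sum_is_i(B)^p$ is differentiable, with gradient $Z=\sum_is_i^{p-1}l_ir_i^T$ at $XY$ [16]. Hence $\nabla_x\psi=\operatorname{sym}(ZY)$ and $\nabla_y\psi=\operatorname{sym}(XZ)$.

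Since $\nu X=0$ and $Y\mu=0$, identity (3.2) holds for $\psi$. So, as in Theorem 1, it suffices to show that $\langle\nabla_x\psi,\nabla_y\psi\rangle>0$ when $\operatorname{tr}XY>0$.

Put $N=Y^{1/2}Z^TX^{1/2}$ and $M=X^{1/2}Y^{1/2}$. Then

$$2\langle\nabla_x\psi,\nabla_y\psi\rangle=\|N\|^2+\operatorname{tr}(ZYXZ)=\|N\|^2+\sum_is_i^{2p-1}\,l_i^Tr_i.$$

We bound $\|N\|$ by log-majorization, the technique used for traces of words in [1]. The matrix $NM$ has the same eigenvalues as $Z^TXY$, namely $s_i^p$. The numbers $s_i(M)^2$ are the eigenvalues of $XY$. The inequalities of Weyl and Horn [3] give, for each $k$,

$$\prod_{i\le k}s_i^p\le\prod_{i\le k}s_i(N)\,s_i(M)\le\prod_{i\le k}s_i(N)\,s_i^{1/2}.$$

Thus $(s_i^{2p-1})$ is weakly log-majorized by $(s_i(N)^2)$, and so $\|N\|^2\ge\sum_is_i^{2p-1}$. Consequently,

$$2\langle\nabla_x\psi,\nabla_y\psi\rangle\ge\sum_is_i^{2p-1}(1+l_i^Tr_i).$$

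All terms are nonnegative. At least one is positive, because $\sum_is_il_i^Tr_i=\operatorname{tr}XY>0$. □

**Theorem 7** *Let $V=\mathbb S^3$, and replace $\psi_t$ in (1.2) by $\psi(X,Y)=\operatorname{tr}X^pY^p$. For every sufficiently large integer $p$, some strongly monotone affine $F$ has a spurious KKT point.*

*Proof* Put $\varepsilon=p^{-2}$ and

$$X=\operatorname{diag}(x_1,x_2,x_3)=\operatorname{diag}\left(\tfrac43,\,1,\,\tfrac{99}{100}\right),\qquad Y_1=\frac13\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Let $f$ be the unit vector in the direction $(3\varepsilon(3/4)^p,-\varepsilon,1)^T$. Choose a rotation $R$ with $Re_3=f$ and $R\to I$ as $p\to\infty$, and let $Y=R(Y_1\oplus1)R^T$. Then $Y^k=ff^T+T_k$ with $T_k=R(Y_1^k\oplus0)R^T$, and $T_k$ has operator norm $(2/3)^k$. Also

$$X^pf=\varepsilon(3,-1,0)^T+o(\varepsilon),\qquad f^TX^pf=O(\varepsilon^2).$$

In $\nabla_x\psi=\sum_{k=0}^{p-1}X^kY^pX^{p-1-k}$, replacing $Y^p$ by $ff^T$ causes an error $O(p(8/9)^p)=o(\varepsilon)$. After this replacement, the $(i,j)$ entry is $f_if_j\sum_kx_i^kx_j^{p-1-k}$. It is $O(p\varepsilon^2)=o(\varepsilon)$ for $i,j\le2$, and it is exponentially small for $i=j=3$. For $i\le2$ and $j=3$ it equals $f_if_3(x_i^p-x_3^p)/(x_i-x_3)$. Therefore

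$$\nabla_x\psi=\varepsilon(\xi e_3^T+e_3\xi^T)+o(\varepsilon),\qquad \xi=\left(\tfrac{900}{103},\,-100,\,0\right)^T.$$

Similarly, with $T=\sum_{k=0}^{p-1}T_k$,

$$\nabla_y\psi=\sum_{k=0}^{p-1}Y^kX^pY^{p-1-k}=p(f^TX^pf)ff^T+TX^pff^T+ff^TX^pT+O(p(8/9)^p).$$

Since $T\to(I-Y_1)^{-1}\oplus0=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)\oplus0$, we obtain

$$\nabla_y\psi=\varepsilon(\eta e_3^T+e_3\eta^T)+o(\varepsilon),\qquad \eta=(5,1,0)^T.$$

Hence

$$\varepsilon^{-2}\langle\nabla_x\psi,\nabla_y\psi\rangle\to2\xi^T\eta=2\left(\tfrac{4500}{103}-100\right)<0.$$

As $\langle X,Y\rangle>0$, Lemma 6 applies for all large $p$. □

## 7 Some examples

The following instances of Theorems 3 and 4 can be checked by hand.

*Example 1* Let $t=13$, the first integer above $t_*\approx12.657$. For $X=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ and $Y=\left(\begin{smallmatrix}4&2\\2&1\end{smallmatrix}\right)$, formula (2.1) gives

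$$\nabla_x\psi_{13}=\begin{pmatrix}44&-13\\-13&-24\end{pmatrix},\qquad \nabla_y\psi_{13}=\begin{pmatrix}4&7\\7&0\end{pmatrix}.$$

Their inner product is $-6$. By Lemma 6, $X$ is a spurious KKT point of a strongly monotone affine problem.

*Example 2* Let $t=0$, so that the objective is $\frac12\|Z\circ F(Z)\|^2$. Let

$$F(Z)=\frac1{26}BZB^T+\frac1{13}\begin{pmatrix}12&18\\18&-12\end{pmatrix},\qquad B=\begin{pmatrix}1&5\\-5&1\end{pmatrix}.$$

By Lemma 7, $F'$ and $F'^*$ are GUS. At $X=\operatorname{diag}(2,0)$ we have $F(X)=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $\Phi_0(X)=3$. With both multipliers in (4.1) equal to $2$,

$$u=\begin{pmatrix}2&3\\3&-2\end{pmatrix},\qquad v=\begin{pmatrix}3&2\\2&-3\end{pmatrix},\qquad \frac1{26}B^TuB+v=0.$$

The subspace orthogonal to both constraint gradients is spanned by $\left(\begin{smallmatrix}4&-3\\-3&0\end{smallmatrix}\right)$. The second derivative of the Lagrangian in this direction is $36$. So $X$ is a spurious strict local minimizer.

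## 8 Conclusion

We have found the exact range of validity of three theorems of [24] among the invariant quartic extensions of their objective to symmetric cones. The monotone theorem holds for $-1\le t<7+4\sqrt2$, the $P$-matrix theorem in its GUS form holds only for $t=-1$, and the level set theorem holds for $t\ge0$. The monotone and level set theorems therefore hold together exactly for $0\le t<7+4\sqrt2$, and every such $t$ admits spurious strict local minimizers on some GUS problem.

We have not determined the smallest exponent for which the conclusion of Theorem 7 holds, nor whether Theorem 6 remains true for all $p>1$ when $XY$ is replaced by $X\circ Y$.
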